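# Voxelwise Inference by Separable Least Squares With Tensor Normal Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** As a baseline for tensor envelope partial least squares, Zhang and Li (2017) used a least-squares estimator that inverts a Kronecker estimate of the predictor covariance. They noted that it can be computed when $n\prod_{j\ne k}p_j>p_k$ for all $k$. We ask whether so few observations say anything about a single coefficient. We assume a linear model and a tensor normal predictor of fixed order, and place no restriction on the coefficient tensor or the covariance factors. The answer is governed by $\nu=n-\max_k(p_k/\prod_{j\ne k}p_j)$. As $n\to\infty$, the minimax rate in probability for one coefficient, in standardized units, is $\{1+\max(\nu,0)\}^{-1/2}$. For $\nu\ge1$ the baseline attains this rate, provided the covariance is estimated by maximum likelihood. For $\nu<0$ no method finds the sign of the coefficient better than a coin in the worst case. Both lower bounds persist under an envelope of dimensions $(2,1,\ldots,1)$. When $\nu$ and all sides of the tensor diverge and the errors have bounded kurtosis, the estimator is asymptotically normal and gives confidence intervals with no tuning parameter.

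**Keywords:** Confidence interval; Dense coefficients; Kronecker covariance; Minimax rate; Tensor envelope; Tensor regression

## 1. Introduction

Imaging studies often regress a clinical outcome on an array of measurements. The electroencephalography (EEG) example of Zhang and Li (2017) has a $64\times256$ matrix for each of 122 subjects, and hence 16,384 coefficients. Besides predicting the outcome, an investigator usually wants to know whether a given voxel is associated with it after adjustment for all the others. Ordinary least squares is unavailable, and the usual remedies assume that the coefficient tensor is sparse or has low rank.

Zhang and Li (2017) built their tensor partial least-squares (PLS) method on two assumptions: a separable predictor covariance and a small tensor envelope. They also defined a simpler estimator that uses only the first, which we call *separable least squares*. Its total error in their simulations is very large. For a $p_1\times\cdots\times p_m$ predictor, they remarked that computing either estimator needs only

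$$n\prod_{j\ne k}p_j>p_k,\qquad k=1,\ldots,m.\tag{1}$$

Their asymptotic theory keeps the dimensions fixed, so it attaches no statistical meaning to (1).

In this article, we ask whether (1) is also the sample size requirement for learning an individual coefficient. For a tensor normal predictor, we show that the slack in (1),

$$\nu=n-\max_k\frac{p_k}{\prod_{j\ne k}p_j},$$

plays the role of the residual degrees of freedom in classical regression. First, separable least squares with the maximum likelihood covariance estimates any linear contrast at rate $\nu^{-1/2}$, as $n\to\infty$ with $\nu\ge1$. This holds uniformly in the dimensions, the covariance factors and the coefficient tensor. Second, when $\nu$ and all $p_k$ diverge and the errors have bounded kurtosis, a simple studentized statistic is asymptotically standard normal. Third, no method has a better worst-case rate for a single coefficient, even if a very small envelope is known to exist. For the dimensions of the EEG example, $\nu=118$.

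Three lines of research are closest to ours. The first is inference in high-dimensional regression. The debiased Lasso (Zhang and Zhang 2014; van de Geer et al. 2014) requires a sparse coefficient. Dense coefficients can be handled if the design covariance is known (Zhu and Bradic 2018), or if the relevant row of its inverse is sparse (Bradic, Fan, and Zhu 2022). Our statistic has the same form as the one used with a known covariance, but here the covariance is unknown and its inverse may be dense. The second is inference for tensor parameters, which has relied on low rank and a strong signal (Xia, Zhang, and Zhou 2022; Agterberg and Zhang 2024). We need neither.

The third is the theory of the tensor normal maximum likelihood estimator (MLE). Its existence was studied by Drton, Kuriki, and Hoff (2021) and Derksen, Makam, and Walter (2022). Its accuracy was studied by Franks et al. (2021) and He and Cheng (2026), who require the left side of (1) to be at least a large multiple of the right side. Even in that range, their bounds do not yield our results. Multiplying the operator norm error of the covariance estimate by the length of the sample cross covariance leaves a remainder of order $\max_kp_k/n$. This is negligible only when $\max_kp_k\ll\sqrt n$. Our results also cover dimensions for which the covariance estimate is inconsistent.

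We order the modes so that $p_1\ge\cdots\ge p_m\ge2$, with $m\ge2$, and write

$$q=p_2\cdots p_m,\qquad p=p_1q,\qquad N=nq,\qquad\text{so that}\quad\nu=n-p_1/q.$$

A tensor is identified with its vectorization in $\mathbb R^p$, and $X_{(k)}$ is its mode-$k$ matricization. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, cond for the condition number, $\Phi$ for the standard normal distribution function, and $x_+=\max(x,0)$.

Section 2 describes the estimator and the intervals. Section 3 gives the upper and lower bounds. Section 4 compares the method with two alternatives, and Section 5 discusses its limits. The proofs are in the supplement that follows.

## 2. Separable Least Squares

### 2.1 The Model and the Estimator

We observe $n$ independent copies of $(X,Y)$, where

$$Y=B^{\mathsf T}X+\varepsilon,\qquad X\sim N(0,\Sigma),\qquad\Sigma=\Sigma_m\otimes\cdots\otimes\Sigma_1>0.\tag{2}$$

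The error is independent of $X$, with mean zero and variance $\sigma^2\ge0$. We assume $\sigma_Y^2=B^{\mathsf T}\Sigma B+\sigma^2>0$. Multiple responses can be treated one at a time.

For a nonzero contrast $a\in\mathbb R^p$, the target is $\theta=a^{\mathsf T}B$. Put

$$\kappa^2=a^{\mathsf T}\Sigma^{-1}a,\qquad\rho=\theta/(\kappa\sigma_Y)\in[-1,1].$$

When $a$ selects one voxel, $\rho$ is the correlation between $Y$ and the residual of that voxel on all the others. We therefore measure errors in units of $\kappa\sigma_Y$.

Let $\hat\Sigma$ be the MLE of $\Sigma$ among separable matrices, based on $X_1,\ldots,X_n$. It solves equation (2) of Zhang and Li (2017). The separable least-squares estimator, their equation (4), is

$$\hat B=\hat\Sigma^{-1}\,\frac1n\sum_{i=1}^nX_iY_i,\qquad\hat\theta=a^{\mathsf T}\hat B.$$

If the MLE does not exist uniquely, all estimates may be defined arbitrarily. The following finite-sample identity suggests why $\hat\theta$ can be accurate when $\hat\Sigma$ is not.

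**Lemma 2.1.** Under model (2), let $t>0$ and let $\mathcal E_t$ be the event that the MLE exists uniquely and $\hat\Sigma\ge\Sigma/t$. If $P(\mathcal E_t)>0$, then $E(\hat B\mid\mathcal E_t)=B$.

The identity relies on computing the covariance and the cross covariance from the same sample.

### 2.2 Confidence Intervals

The estimator $\hat\theta$ is an average of $n$ products. Algorithm 1 treats the pairs of factors as if they were independent bivariate normal observations.

> **Algorithm 1.** A confidence interval for $\theta=a^{\mathsf T}B$
>
> [1] Compute the separable MLE $\hat\Sigma$.
>
> [2] Compute the scores $\hat\xi_i=a^{\mathsf T}\hat\Sigma^{-1}X_i$, $i=1,\ldots,n$.
>
> [3] Set $\hat\theta=n^{-1}\sum_i\hat\xi_iY_i$ and $\hat v=n^{-1}\{(n^{-1}\sum_i\hat\xi_i^2)(n^{-1}\sum_iY_i^2)+\hat\theta^2\}$.
>
> [4] Report $\hat\theta\pm\Phi^{-1}(1-\alpha/2)\,\hat v^{1/2}$.

The tensor $\hat\Sigma^{-1}X_i$ takes $m$ mode products to compute, and it contains the scores for all voxels.

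## 3. Statistical Properties

All limits are taken as $n\to\infty$ with $m$ fixed. The dimensions, $\Sigma$, $B$, $a$ and the error distribution may vary arbitrarily with $n$, subject to the stated conditions. The conclusions are therefore uniform in these quantities.

### 3.1 Asymptotics

The first result needs only one observation more than equality in (1).

**Theorem 3.1.** Assume model (2) and $\nu\ge1$. Then the MLE exists uniquely with probability tending to one, and

$$\hat\theta-\theta=O_P(\kappa\sigma_Y\,\nu^{-1/2}).$$

The next result identifies the constant.

**Theorem 3.2.** Assume model (2), $\nu\to\infty$, $p_m\to\infty$, and $E\varepsilon^4\le K_0\sigma^4$ for a fixed $K_0$. Put

$$v=\frac{\kappa^2\sigma_Y^2}{\nu}+\frac{\theta^2}{n}.$$

Then $(\hat\theta-\theta)/v^{1/2}\to N(0,1)$ in distribution and $\hat v/v\to1$ in probability. In particular, the coverage of Algorithm 1 tends to $1-\alpha$.

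With $\Sigma$ known, the same estimator has variance $(\kappa^2\sigma_Y^2+\theta^2)/n$. The whole first-order cost of estimating $\Sigma$ is thus the replacement of $n$ by $\nu$ in one term. The ratio $n/\nu$ may diverge, and $\hat v$ accounts for it automatically.

Both applications in Zhang and Li (2017) have a binary outcome. As the results of Li and Duan (1989) on link violation suggest, the test of $\theta=0$ does not need a linear model.

**Corollary 3.1.** Let $X$ be as in (2). Assume only that $Y$ is independent of $X$ given $B^{\mathsf T}X$, where $B\neq0$, and that $0<EY^4\le K_0(EY^2)^2<\infty$. If $a^{\mathsf T}B=0$, $\nu\to\infty$ and $p_m\to\infty$, then $\hat\theta/\hat v^{1/2}\to N(0,1)$ in distribution.

### 3.2 Lower Bounds

In this subsection, $\theta$ is a single entry of $B$. A *sign rule* is any procedure, possibly randomized, that guesses the sign of $\theta$. Recall that the envelope dimension $u_k$ is the dimension of the smallest $\Sigma_k$-invariant subspace containing the columns of $B_{(k)}$.

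**Theorem 3.3.** Consider model (2) with normal errors.

(i) Fix any sample size, any dimensions and any $r\in(0,1)$. Consider the models with $\kappa=\sigma_Y=1$, $|\theta|=r$, $u_1\le2$ and $u_2=\cdots=u_m=1$. Every sign rule has worst-case error probability at least

$$\Phi\left(-r\sqrt{\frac{(\nu+1/q)_+}{1-r^2}}\right).$$

This bound equals $1/2$ whenever $\nu<0$.

(ii) Fix $h,\sigma,\tau>0$, and suppose that $\nu\to\infty$, $p_m\to\infty$ and $p/n\to\infty$. Consider the models with $\kappa=1$, error variance $\sigma^2$, $B^{\mathsf T}\Sigma B\le\tau^2$ and $|\theta|=h/\sqrt\nu$. The minimax error probability converges to

$$\Phi\left(-h/\sqrt{\sigma^2+\tau^2}\right),$$

and the sign of $\hat\theta$ attains this limit.

By part (i), once the inequality in (1) is reversed, even a standardized coefficient close to $\pm1$ may have an undetectable sign. Part (ii) shows that the appearance of $\sigma_Y^2$ in Theorem 3.2, in place of $\sigma^2$, is unavoidable for unstructured $B$. Combining the bounds answers our question.

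**Corollary 3.2.** Over model (2), the minimax rate in probability for the standardized error $|\tilde\theta-\theta|/(\kappa\sigma_Y)$ of a single entry is $(1+\nu_+)^{-1/2}$. In particular, uniformly consistent estimation is possible if and only if $\nu\to\infty$. Both statements also hold over the submodel with $u_1\le2$ and $u_2=\cdots=u_m=1$.

## 4. Comparison

### 4.1 Tensor Envelope PLS

By Corollary 3.2, a small envelope does not improve the worst-case rate for one coefficient. This does not conflict with the simulations of Zhang and Li (2017), whose criteria accumulate error over all $p$ entries.

A good predictor can still shorten the intervals, because it lowers the variance of the response. The two estimators can be combined as follows.

**Corollary 4.1.** Assume the conditions of Theorem 3.2 and $\sigma>0$. Let $\tilde B$ be any estimator computed from an independent sample. Run Algorithm 1 with responses $Y_i-\tilde B^{\mathsf T}X_i$, and shift the interval by $a^{\mathsf T}\tilde B$. Its coverage tends to $1-\alpha$, and $v$ is replaced by

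$$\frac{\kappa^2\{\sigma^2+(B-\tilde B)^{\mathsf T}\Sigma(B-\tilde B)\}}{\nu}+\frac{\{a^{\mathsf T}(B-\tilde B)\}^2}{n}.$$

If $\tilde B$ is the tensor envelope PLS estimator, the interval is valid whether or not the envelope dimensions were chosen correctly.

### 4.2 The Moment Estimator of the Covariance

Zhang and Li (2017) also allow the moment estimator $\hat\Sigma_k\propto\sum_iX_{i(k)}X_{i(k)}^{\mathsf T}$, their equation (1). It cannot replace the MLE in Theorem 3.1, even for square matrices.

**Proposition 4.1.** Let $m=2$, $n<p_1\le np_2$, $B=0$, $\varepsilon\sim N(0,1)$, $\Sigma_1=I$ and $\Sigma_2=\mathrm{diag}(1,\delta,\ldots,\delta)$. If the moment estimator is used, there is an entry for which $|\hat\theta|/\kappa\to\infty$ in probability as $\delta\to0$.

## 5. Discussion

For a tensor normal predictor, condition (1) marks a statistical boundary. The sample size needed for one coefficient depends on the aspect ratio $p_1/q$ and not on the number of voxels, and separable least squares attains the optimal rate.

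The results have several limits. First, they use normality of the predictor and exact separability. Second, the lower bounds use ill-conditioned matrices $\Sigma_1$. We have not determined the rate under a known bound on the condition number. Third, the normal limit is proved only when every side of the tensor grows, although Theorem 3.1 covers all shapes. Fourth, the intervals are for one prespecified contrast, and simultaneous coverage would require tail approximations. Finally, we analyze the exact MLE and report no numerical study.

## Supplementary Materials: Proofs

### S.1 Preliminaries

The positive constants $c$ and $C$ depend only on $m$ and may change from line to line. A Gaussian matrix has independent standard normal entries. We use four known results.

**(F1)** The singular values of a $b\times d$ Gaussian matrix, $b\ge d$, lie within $\sqrt b\pm(\sqrt d+u)$ with probability at least $1-2e^{-u^2/2}$ (Davidson and Szarek 2001).

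**(F2)** Let $\Pi$ be a uniformly distributed orthogonal projection of given rank in $\mathbb R^N$, and let $\varphi$ be $\ell$-Lipschitz in the Frobenius norm. Then $P\{|\varphi(\Pi)-E\varphi(\Pi)|>u\}\le2e^{-cNu^2/\ell^2}$ (Meckes 2019, chap. 5).

**(F3)** Let $O$ be a Haar orthogonal $N\times N$ matrix, and let $A_1,\ldots,A_k$ satisfy $\mathrm{tr}(A_iA_j^{\mathsf T})=N\delta_{ij}$. Then $(\mathrm{tr}A_1O,\ldots,\mathrm{tr}A_kO)$ can be coupled with a standard normal vector at expected Euclidean distance at most $\sqrt2k/(N-1)$ (Chatterjee and Meckes 2008, sec. 4).

**(F4)** If $g$ is a continuous vector field on a nonempty compact convex subset $\mathcal B$ of a Euclidean space, then some $A\in\mathcal B$ satisfies $\langle g(A),A'-A\rangle\ge0$ for all $A'\in\mathcal B$ (Hartman and Stampacchia 1966).

The MLE is equivariant under Kronecker products of invertible matrices. Replacing $(X,B,a)$ by $(\Sigma^{-1/2}X,\Sigma^{1/2}B,\Sigma^{-1/2}a)$ therefore changes neither $\theta$ nor the scores. In Sections S.1–S.3 we may thus assume

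$$\Sigma=I,\qquad\|a\|=1,\qquad\|B\|^2+\sigma^2=1.$$

Call $O_m\otimes\cdots\otimes O_1$, with each $O_k$ orthogonal, a *modewise rotation*. These matrices span all $p\times p$ matrices, so a matrix that commutes with all of them is a multiple of $I$.

**Proof of Lemma 2.1.** Put $S_n=n^{-1}\sum_iX_iX_i^{\mathsf T}$. The law of the data and the event $\mathcal E_t$ are invariant under modewise rotations. Hence $E(\hat\Sigma^{-1}S_n\mid\mathcal E_t)$ is a multiple of $I$. The likelihood equation for the overall scale is $\mathrm{tr}(\hat\Sigma^{-1}S_n)=p$, so the multiple is one. The remaining term $\hat\Sigma^{-1}n^{-1}\sum_iX_i\varepsilon_i$ has conditional mean zero. ∎

### S.2 The Likelihood After Eliminating the Longest Mode

Let $G$ be the $N\times p_1$ Gaussian matrix whose $i$th block of $q$ rows is $X_{i(1)}^{\mathsf T}$. Write $S=G^{\mathsf T}G$ and $G=US^{1/2}$. Then $U$ is independent of $S$ and is distributed as the first $p_1$ columns of a Haar orthogonal matrix.

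Write a candidate covariance as $\Omega^{-1}\otimes\Sigma_1$, where $\Omega$ is separable and $\det\Omega=1$, and put $W=I_n\otimes\Omega$. Up to a constant, minus twice the log-likelihood is

$$N\log\det\Sigma_1+\mathrm{tr}(\Sigma_1^{-1}G^{\mathsf T}WG).$$

Hence $\hat\Sigma_1=G^{\mathsf T}\hat WG/N$, where $\hat W$ minimizes $\log\det(U^{\mathsf T}WU)$.

**Proposition S.1.** If $\nu\ge1$, then $\hat W$ exists uniquely with probability tending to one, and $\mathrm{cond}(\hat W)=1+O_P(n^{-1/2})$.

We include a proof because we need this tool for all $\nu\ge1$. The plan of solving a constrained problem and then using concentration and equivariance follows He and Cheng (2026). The use of Pisier's inequality follows Franks et al. (2021). Passing to an orthogonal complement is the castling transform used by Derksen, Makam, and Walter (2022), and the convexity at the end is that of Wiesel (2012).

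For a tuple $E=(E_2,\ldots,E_m)$ of $p_k\times p_k$ matrices, let $\bar E_k$ act on $\mathbb R^N$ as $E_k$ in mode $k$ and as the identity elsewhere. Put

$$\bar E=\sum_k\bar E_k,\qquad|E|^2=\sum_k\|E_k\|_F^2/p_k.$$

Let $\mathcal M$ be the space of tuples of symmetric traceless matrices. The first lemma and its proof are due to Pisier; see Franks et al. (2021, app. A).

**Lemma S.1.** Let $\Gamma_1,\ldots,\Gamma_J$ be independent $b\times d$ Gaussian matrices, and let $l=b+d$. Let $\zeta$ be the supremum of $|\sum_j\mathrm{tr}(\Gamma_j^{\mathsf T}M\Gamma_jK)|$ over matrices with $\mathrm{tr}M=0$ and $\|M\|_F=\|K\|_F=1$. Then $(E\zeta^{2l})^{1/(2l)}\le Cl\sqrt J$.

*Proof.* Since $E\Gamma_j^{\mathsf T}M\Gamma_j=0$, we have $\zeta\le\|\sum_j\{\Gamma_j\otimes\Gamma_j-E(\Gamma_j\otimes\Gamma_j)\}\|$. Replace the expectations by independent copies, using Jensen's inequality, and pass to $(\Gamma_j\pm\Gamma_j')/\sqrt2$. This bounds the $L^{2l}$ norm of $\zeta$ by twice that of $\|T\|$, where $T=\sum_j\Gamma_j\otimes\Gamma_j'$.

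For $w\in\{1,\ldots,J\}^{2l}$, put $e_w=E\,\mathrm{tr}(\Gamma_{w_1}\Gamma_{w_2}^{\mathsf T}\cdots\Gamma_{w_{2l-1}}\Gamma_{w_{2l}}^{\mathsf T})$. Wick's formula and Hölder's inequality give $0\le e_w\le e$, where $e=E\,\mathrm{tr}(\Gamma_1\Gamma_1^{\mathsf T})^l\le(Cl)^l$ by (F1). Since $\sum_j\Gamma_j$ is distributed as $\sqrt J\,\Gamma_1$, we have $\sum_we_w=J^le$. Therefore $E\,\mathrm{tr}(TT^{\mathsf T})^l=\sum_we_w^2\le J^le^2$. ∎

**Lemma S.2.** Let $p_2\le s\le N/2$, and let $\Pi$ be a uniformly distributed projection of rank $s$ in $\mathbb R^N$. With probability tending to one, for all tuples $E$ and all $M\in\mathcal M$,

$$\|\bar E\Pi\|_F\le C\sqrt s\,|E|,\qquad\|(I-\Pi)\bar M\Pi\|_F\ge c\sqrt s\,|M|.\tag{S.1}$$

*Proof.* Let $\Pi$ project onto the range of an $N\times s$ Gaussian matrix $\Gamma$. Note that $Ns\ge np_2^2$. Apply (F1) to $\Gamma$ and to its $p_k\times(Ns/p_k)$ rearrangements. With probability tending to one, the singular values of $\Gamma$ lie in $[\sqrt N/5,2\sqrt N]$, and

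$$\|\bar E_k\Gamma\|_F^2=\{1+o(1)\}Ns\|E_k\|_F^2/p_k$$

uniformly in $E_k$. This proves the first inequality.

For the second, suppose first that $s\le c_0N$, where $c_0\le1/2$ is chosen below. For $k\ne l$, apply Lemma S.1 to the $Ns/(p_kp_l)$ slices of $\Gamma$ of size $p_k\times p_l$. Uniformly in $M$,

$$|\langle\bar M_k\Gamma,\bar M_l\Gamma\rangle|=O_P(p_2\sqrt{Ns})|M|^2=o_P(Ns)|M|^2.$$

Hence $\|\bar M\Gamma\|_F^2\ge Ns|M|^2/2$ with probability tending to one.

Next apply Lemma S.1 to the $N/p_k$ slices of size $p_k\times s$. It gives $\|\Gamma^{\mathsf T}\bar M\Gamma\|_F\le\zeta|M|$ for a variable $\zeta$ whose $L^{2s}$ norm is at most $Cs\sqrt N$. By Markov's inequality, if $c_0$ is small enough,

$$P(\zeta^2>N^2s/100)\le(Cs/N)^s\le C/N.$$

Outside this event, $\|\Pi\bar M\Gamma\|_F^2\le25\zeta^2|M|^2/N\le Ns|M|^2/4$. Subtracting, and dividing by $\|\Gamma\|^2\le4N$, gives $\|(I-\Pi)\bar M\Pi\|_F^2\ge s|M|^2/16$.

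Now suppose that $s>c_0N$. Keep the first $n'=\lceil(1+c_0/2)s/q\rceil$ row blocks of $\Gamma$. Call the result $\Gamma'$, and let $\Pi'$ project onto its range. Then $n'\to\infty$. For large $n$ we have $n'\le n$, and $s'=n'q-s$ satisfies

$$p_2\le c_0s/2\le s'\le c_0n'q.$$

The first case therefore applies to $I-\Pi'$, which has rank $s'$. After transposition it gives $\|(I-\Pi')\bar M\Pi'\|_F\ge c\sqrt s|M|$. By (F1), the smallest singular value of $\Gamma'$ is at least $c\sqrt N$ with probability tending to one. Since $\bar M$ acts separately on each row block,

$$\|(I-\Pi)\bar M\Gamma\|_F=\min_K\|\bar M\Gamma-\Gamma K\|_F\ge\min_K\|\bar M\Gamma'-\Gamma'K\|_F\ge c\sqrt{Ns}\,|M|.$$

Dividing by $\|\Gamma\|$ completes the proof. ∎

**Lemma S.3.** In the setting of Lemma S.2, with probability tending to one there is a matrix $L=I_n\otimes L_m\otimes\cdots\otimes L_2$, with positive definite factors, such that the projection $Q$ onto $L\,\mathrm{range}(\Pi)$ satisfies

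$$\mathrm{tr}(Q\bar M)=0\quad\text{and}\quad(I-Q)\bar MQ\ne0\qquad\text{for all nonzero }M\in\mathcal M.\tag{S.2}$$

Moreover, $\mathrm{cond}(L)=1+O_P(n^{-1/2})$.

*Proof.* Let $\mathcal G$ be the set of rank-$s$ projections satisfying (S.1). Let $\mathcal B=\{A\in\mathcal M:\max_k\|A_k\|\le\delta\}$, where $\delta\le1/3$ is a small constant. For $A\in\mathcal B$, take $L_k=I+A_k$, and let $\Pi_A$ project onto $L\,\mathrm{range}(\Pi)$. Note that $\mathrm{cond}(L)\le2^m$.

*Step 1: (S.1) persists on $\mathcal B$.* Let $V$ and $V_\perp$ be orthonormal bases for the ranges of $\Pi$ and $I-\Pi$. Then

$$LV(V^{\mathsf T}L^2V)^{-1/2}\quad\text{and}\quad L^{-1}V_\perp(V_\perp^{\mathsf T}L^{-2}V_\perp)^{-1/2}$$

are orthonormal bases for the ranges of $\Pi_A$ and $I-\Pi_A$. Thus, for any matrix $T$ and any second projection $\Pi'$, the norms

$$\|(I-\Pi_A)T\Pi'_A\|_F\quad\text{and}\quad\|(I-\Pi)L^{-1}TL\Pi'\|_F\tag{S.3}$$

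agree within a factor $\mathrm{cond}(L)$. Similarly, $\|T\Pi_A\|_F\le\mathrm{cond}(L)\|L^{-1}TL\Pi\|_F$.

We have $L^{-1}\bar EL=\bar E'$, where $E_k'=L_k^{-1}E_kL_k$ and $|E'-E|\le3\delta|E|$. So if $\Pi\in\mathcal G$ and $\delta$ is small, every $\Pi_A$ satisfies (S.1), with new constants that do not depend on $\delta$.

*Step 2: a constrained solution.* Let $\Pi\in\mathcal G$. For $M\in\mathcal M$, the derivative of $\Pi_{A+tM}$ at $t=0$ is $(I-\Pi_A)\bar E\Pi_A$ plus its transpose. Here $E_k=M_kL_k^{-1}$, so $|E-M|\le2\delta|M|$. By Step 1, for small $\delta$,

$$\frac{d}{dt}\mathrm{tr}(\Pi_{A+tM}\bar M)\Big|_{t=0}=2\langle(I-\Pi_A)\bar M\Pi_A,(I-\Pi_A)\bar E\Pi_A\rangle\ge cs|M|^2.$$

Integrating along a segment gives

$$\mathrm{tr}\{(\Pi_A-\Pi_{A'})(\bar A-\bar A')\}\ge cs|A-A'|^2,\qquad A,A'\in\mathcal B.\tag{S.4}$$

By (F4), some $A=A(\Pi)\in\mathcal B$ satisfies

$$\mathrm{tr}\{\Pi_A(\bar A'-\bar A)\}\ge0\qquad\text{for all }A'\in\mathcal B.\tag{S.5}$$

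It is unique by (S.4).

*Step 3: Lipschitz dependence.* Let $\Pi,\Pi'\in\mathcal G$ have solutions $A,A'$, and put $M=A-A'$, $Q=\Pi_{A'}$ and $Q'=\Pi'_{A'}$. Adding the two instances of (S.5) and using (S.4) gives

$$cs|M|^2\le\mathrm{tr}\{(Q'-Q)\bar M\}.$$

Since $Q'-Q=Q'(Q'-Q)+(Q'-Q)Q$, Step 1 bounds the right side by $C\sqrt s|M|\,\|Q'-Q\|_F$. For projections of equal rank, $\|Q'-Q\|_F=\sqrt2\|(I-Q)Q'\|_F$. Thus (S.3) with $T=I$ gives $\|Q'-Q\|_F\le C\|\Pi'-\Pi\|_F$, and

$$|A(\Pi)-A(\Pi')|\le Cs^{-1/2}\|\Pi-\Pi'\|_F.$$

*Step 4: concentration.* For a unit vector $u\in\mathbb R^{p_k}$, the function $u^{\mathsf T}A_k(\Pi)u$ is Lipschitz on $\mathcal G$ with constant $\ell=C\sqrt{p_k/s}$. Extend it to all rank-$s$ projections, with the same constant, by

$$\varphi_u(\Pi)=\inf_{\Pi'\in\mathcal G}\{u^{\mathsf T}A_k(\Pi')u+\ell\|\Pi-\Pi'\|_F\}.$$

Under orthogonal transformations of mode $k$, the set $\mathcal G$ is invariant and $A(\Pi)$ is equivariant. Hence $\mu=E\varphi_u(\Pi)$ does not depend on $u$.

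Apply (F2) on a $1/4$-net of the unit sphere with at most $9^{p_k}$ points. On $\mathcal G$ this gives

$$\|A_k-\mu I\|=O_P(p_k/\sqrt{sN})=O_P(n^{-1/2}).$$

As $A_k$ is traceless, $|\mu|\le\|A_k-\mu I\|$, so $\|A_k\|=O_P(n^{-1/2})$. Therefore $A(\Pi)$ is interior to $\mathcal B$ with probability tending to one. Then (S.5) gives the first part of (S.2), and Step 1 gives the second. ∎

**Proof of Proposition S.1.** Put $\Pi=UU^{\mathsf T}$ and $s=\min(p_1,\nu q)$, so that $p_2\le s\le N/2$. If $s=p_1$, apply Lemma S.3 to $\Pi$. Otherwise apply it to $I-\Pi$ and replace $L$ by $L^{-1}$. This is legitimate because $L^{-1}\mathrm{range}(\Pi)$ is the orthogonal complement of $L\,\mathrm{range}(I-\Pi)$, and (S.2) is unchanged when $Q$ is replaced by $I-Q$. In both cases, the projection $Q$ onto $\mathrm{range}(LU)$ satisfies (S.2).

Rescale so that each $\det L_k=1$. Every admissible $W$ equals $Le^{\bar M}L$ for some $M\in\mathcal M$. By the Cauchy–Binet formula, $\log\det(U^{\mathsf T}Le^{t\bar M}LU)$ is the logarithm of a positive combination of exponentials in $t$, and so is convex. Its first two derivatives at zero are $\mathrm{tr}(Q\bar M)=0$ and $\|(I-Q)\bar MQ\|_F^2$, and the latter is positive for $M\ne0$. Hence $\hat W=L^2$ is the unique minimizer. ∎

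### S.3 Proofs for Section 3.1

Define $F(W)=NWG(G^{\mathsf T}WG)^{-1}$. Identify its $i$th row block with a tensor $F_i(W)\in\mathbb R^p$, in the same way as for $G$. Then $F_i(\hat W)=\hat\Sigma^{-1}X_i$. Since $F$ is unchanged by rescaling $W$, we now scale $\hat W$ to have smallest eigenvalue one. Put

$$\Delta=F(\hat W)-F(I),\qquad\xi_i^0=a^{\mathsf T}F_i(I),\qquad\eta_i=a^{\mathsf T}\Delta_i,\qquad z_i=B^{\mathsf T}X_i.$$

In terms of $n$-vectors, $y=z+\varepsilon$, $\hat\xi=\xi^0+\eta$, and

$$\hat\theta=y^{\mathsf T}\xi^0/n+y^{\mathsf T}\eta/n.$$

The next two lemmas treat these terms in reverse order.

**Lemma S.4.** If $\nu\ge1$, then $\|\eta\|=O_P(\sqrt{n/\nu})$ and $y^{\mathsf T}\eta/n=O_P(\nu^{-1/2})$. If also $p_m\to\infty$, then $y^{\mathsf T}\eta/n=o_P(\nu^{-1/2})$.

*Proof.* For a nonempty $T\subseteq\{1,\ldots,m\}$, put $p_T=\prod_{k\in T}p_k$. Let $X_{[T]}$ be the $p_T\times(np/p_T)$ arrangement of all the predictor data, with rows indexed by the modes in $T$. Define $\Delta_{[T]}$ likewise.

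Let $\mathcal A_t$ be the event that $\hat W$ exists uniquely, that $\|\hat W-I\|\le t/\sqrt n$, and that $\|X_{[T]}\|^2\le5(p_T+np/p_T)$ for all $T$. This event is invariant under modewise rotations. By Proposition S.1 and (F1), $\lim_{t\to\infty}\liminf_nP(\mathcal A_t)=1$.

Substituting $G=US^{1/2}$ gives

$$\Delta=N(I-UU^{\mathsf T})(\hat W-I)U(U^{\mathsf T}\hat WU)^{-1}S^{-1/2}.$$

Also $ES^{-1}=I/(\nu q-1)$, and $\nu q\ge2$. Hence

$$E(\|\Delta\|_F^2;\mathcal A_t)\le2t^2np/\nu.\tag{S.6}$$

A modewise rotation of the data rotates each $\Delta_i$ in the same way. So $E(\sum_i\Delta_i\Delta_i^{\mathsf T};\mathcal A_t)$ is a multiple of $I$, and $E(\|\eta\|^2;\mathcal A_t)\le2t^2n/\nu$. Since $\|y\|=O_P(\sqrt n)$, the first two claims follow.

For the last claim, note that $\varepsilon^{\mathsf T}\eta/n$ has conditional mean zero and variance $\sigma^2\|\eta\|^2/n^2=O_P\{1/(n\nu)\}$. It remains to bound

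$$z^{\mathsf T}\eta/n=a^{\mathsf T}DB,\qquad D=\frac1n\sum_i\Delta_iX_i^{\mathsf T}.$$

Because $G^{\mathsf T}F(W)=NI$ for every $W$, we have $\mathrm{tr}D=0$.

We may assume $p_m\ge5$. Under orthogonal conjugation, the $p_k\times p_k$ matrices split into three absolutely irreducible subspaces: scalar, symmetric traceless, and antisymmetric. Their tensor products split the $p\times p$ matrices into $3^m$ orthogonal subspaces, each absolutely irreducible under modewise rotations. The component of $D$ in the subspace that is scalar in every mode vanishes.

Consider a subspace $\pi$ that is nonscalar exactly in the modes $T\ne\emptyset$. Its dimension is at least $4^{-m}p_T^2$. The component $H_\pi$ of any matrix $H$ satisfies

$$\|H_\pi\|_F^2\le(p_T/p)\|\mathrm{tr}_{T^c}H\|_F^2,$$

where $\mathrm{tr}_{T^c}$ is the partial trace over the other modes. Moreover,

$$\|\mathrm{tr}_{T^c}(aB^{\mathsf T})\|_F\le1,\qquad\mathrm{tr}_{T^c}D=n^{-1}\Delta_{[T]}X_{[T]}^{\mathsf T}.$$

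The law of $D1_{\mathcal A_t}$ is invariant under conjugation by modewise rotations. Averaging over them, Schur's orthogonality relations and (S.6) give

$$E\{(a^{\mathsf T}D_\pi B)^2;\mathcal A_t\}=\frac{\|(aB^{\mathsf T})_\pi\|_F^2\,E(\|D_\pi\|_F^2;\mathcal A_t)}{\dim\pi}\le\frac{C}{n^2p^2}\cdot\frac{t^2np}{\nu}\Big(p_T+\frac{np}{p_T}\Big).$$

The right side is at most $Ct^2\nu^{-1}(n^{-1}+p_m^{-1})=o(1/\nu)$. Summing over the finitely many $\pi$ proves the claim. ∎

Put $\tilde a=\sqrt NS^{-1/2}a_{(1)}$ and $\tilde b=S^{1/2}B_{(1)}/\sqrt N$. Then $\langle\tilde a,\tilde b\rangle=\theta$ exactly, whatever the value of $S$. Also $E\|\tilde a\|_F^2\le2n/\nu$ and $E\|\tilde b\|_F^2=\|B\|^2$.

**Lemma S.5.** Let $\nu\ge1$. On an enlarged probability space there are pairs $(g_i,g_i')$ with the following properties. Given $S$, they are iid centered normal, independent of $\varepsilon$, with variances $\|\tilde a\|_F^2$ and $\|\tilde b\|_F^2$ and covariance $\theta$. Moreover, $\|\xi^0-g\|=O_P(q^{-1}\sqrt{n/\nu})$, and

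$$\frac{y^{\mathsf T}\xi^0}{n}=\frac1n\sum_ig_i(g_i'+\varepsilon_i)+O_P(q^{-1}\nu^{-1/2}).\tag{S.7}$$

*Proof.* Let $U_i$ be the $i$th row block of $U$. Then

$$\xi_i^0=\sqrt N\,\mathrm{tr}(U_i\tilde a),\qquad z_i=\sqrt N\,\mathrm{tr}(U_i\tilde b).$$

Condition on $S$. Choose matrices $e_1,e_2\in\mathbb R^{p_1\times q}$, orthonormal in the Frobenius inner product, whose span contains $\tilde a$ and $\tilde b$. The $2n$ variables $\sqrt N\,\mathrm{tr}(U_ie_j)$ satisfy the hypothesis of (F3), because different blocks use disjoint rows. They can thus be coupled with a standard normal vector, independently of $\varepsilon$, at a distance $R$ with

$$E(R\mid S)\le2\sqrt2n/(N-1)\le6/q.$$

Taking the linear combinations that represent $\tilde a$ and $\tilde b$ gives $g$ and $g'$ with the stated law. They satisfy $\|\xi^0-g\|\le\|\tilde a\|_FR$ and $\|z-g'\|\le\|\tilde b\|_FR$. Finally,

$$|y^{\mathsf T}\xi^0-g^{\mathsf T}(g'+\varepsilon)|\le\|y\|\|\xi^0-g\|+\|g\|\|z-g'\|=O_P\{n/(q\sqrt\nu)\}.\qquad∎$$

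**Proof of Theorem 3.1.** Existence and uniqueness follow from Proposition S.1. Given $S$, the summands in (S.7) are iid with mean $\theta$ and variance

$$\|\tilde a\|_F^2(\|\tilde b\|_F^2+\sigma^2)+\theta^2=O_P(n/\nu).\tag{S.8}$$

Their average is therefore $\theta+O_P(\nu^{-1/2})$. Lemmas S.4 and S.5 complete the proof. ∎

**Proof of Theorem 3.2.** Since $q\ge p_m\to\infty$, the remainders in Lemmas S.4 and S.5 are $o_P(\nu^{-1/2})$. They are negligible because $v\ge1/\nu$.

For a fixed unit vector $u$, we have $u^{\mathsf T}Su\sim\chi^2_N$ and $1/(u^{\mathsf T}S^{-1}u)\sim\chi^2_{\nu q+1}$. The singular value decomposition of $a_{(1)}$ writes $(\nu/n)\|\tilde a\|_F^2$ as a convex combination of variables distributed as $\nu q/\chi^2_{\nu q+1}$. It therefore tends to one in $L^1$. Similarly, $\|\tilde b\|_F^2-\|B\|^2\to0$ in $L^1$.

Thus (S.8) equals $nv\{1+o_P(1)\}$. The conditional fourth moments of the summands are $O_P\{(n/\nu)^2\}$. Lyapunov's theorem, applied conditionally on $S$, gives the normal limit.

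Next, $\|\hat\xi-g\|=O_P(\sqrt{n/\nu})$, while $\|g\|^2=(n^2/\nu)\{1+o_P(1)\}$. Hence

$$\|\hat\xi\|^2=(n^2/\nu)\{1+o_P(1)\}.\tag{S.9}$$

Also $\|y\|^2/n\to1$ and $\hat\theta^2-\theta^2\to0$ in probability. Together these give $\hat v/v\to1$. ∎

**Proof of Corollary 3.1.** Normalize so that $\Sigma=I$ and $\|a\|=\|B\|=EY^2=1$. Write $y=\hat\mu z+y_\perp$ with $y_\perp\perp z$, and let $\hat\xi_\perp$ be the part of $\hat\xi$ orthogonal to $z$.

Given $(z,y)$, the law of the $n\times p$ data matrix is invariant under left multiplication by orthogonal matrices that fix $z$. Such a map leaves $\hat\Sigma$ unchanged and rotates $\hat\xi$. Hence, jointly with $\|\hat\xi\|$ and $\|y\|$, the statistic $\hat\theta$ is distributed as

$$\hat\mu\,z^{\mathsf T}\hat\xi/n+\|y_\perp\|\,\|\hat\xi_\perp\|\,e/n,$$

where $e$ is a coordinate of an independent uniform unit vector in $\mathbb R^{n-1}$.

Theorem 3.2 with the noiseless response $z$ gives $\sqrt\nu\,z^{\mathsf T}\hat\xi/n\to N(0,1)$. It follows that (S.9) also holds for $\hat\xi_\perp$. With $\mu=E(YB^{\mathsf T}X)$, the moment assumption gives $\hat\mu=\mu+o_P(1)$ and $\|y_\perp\|^2/n=1-\mu^2+o_P(1)$.

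Along any subsequence on which $\mu$ converges, $\sqrt\nu\,\hat\theta$ therefore converges to a sum of independent centered normal variables with variances $\mu^2$ and $1-\mu^2$. Finally, $\nu\hat v\to1$ in probability by (S.9). ∎

### S.4 Proofs for Section 3.2

**Proof of Theorem 3.3.** We may take $\theta$ to be the first entry of $B$. Let $\Sigma_k=I$ for $k\ge2$, and for $\gamma\in\mathbb R^{p_1-1}$ let

$$\Sigma_1=\begin{pmatrix}1+\|\gamma\|^2&\gamma^{\mathsf T}\\ \gamma&I\end{pmatrix}.$$

Then $\kappa=1$. The stacked predictor matrix is $G=(g,G_2)$ with $g=G_2\gamma+e$, where $G_2$ and $e\in\mathbb R^N$ are independent and standard Gaussian.

Let $J$ be the $n\times N$ matrix that selects the first row of each block. Put $p'=(p_1-1)q$, and let $H$ be the $n\times p'$ arrangement of $G_2$ by subject. For $t>0$ and $\beta\in\mathbb R^{p'}$, consider

$$y=\pm tJe+H\beta+\varepsilon.$$

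Since $e=g-G_2\gamma$, this is model (2) with $\theta=\pm t$ and $B^{\mathsf T}\Sigma B=t^2+\|\beta\|^2$.

If $\beta=0$, then $B$ has rank one, with mode-1 factor $(1,-\gamma^{\mathsf T})^{\mathsf T}$. This factor lies in the span of $(1,0^{\mathsf T})^{\mathsf T}$ and $(0,\gamma^{\mathsf T})^{\mathsf T}$, which is $\Sigma_1$-invariant. So $u_1\le2$ and $u_k=1$ for $k\ge2$.

Take independent priors: a uniform sign, $\gamma\sim N(0,\lambda I)$, and $\beta\sim N(0,\tau_0^2I/p')$. Put $R=(I+\lambda G_2G_2^{\mathsf T})^{-1}$. Then $G$ is independent of the sign, and $e\mid G\sim N(Rg,I-R)$. Given $G$ and the sign, $y\sim N(\pm tw,V)$, where

$$w=JRg,\qquad V=\sigma^2I+t^2J(I-R)J^{\mathsf T}+\tau_0^2HH^{\mathsf T}/p'.$$

The matrix $V$ does not depend on the sign, so the Bayes error probability is

$$E\,\Phi\{-t(w^{\mathsf T}V^{-1}w)^{1/2}\}.\tag{S.10}$$

Now $g\mid G_2\sim N(0,R^{-1})$, and the rows of $G_2$ are exchangeable. Hence, as $\lambda\to\infty$,

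$$E\|w\|^2=E\,\mathrm{tr}(JRJ^{\mathsf T})=\frac{E\,\mathrm{tr}R}{q}\longrightarrow\frac{(N-p_1+1)_+}{q}=(\nu+1/q)_+.\tag{S.11}$$

(i) Take $\tau_0=0$, $t=r$ and $\sigma^2=1-r^2$. Then $V\ge\sigma^2I$. The function $x\mapsto\Phi(-\sqrt x)$ is convex and decreasing, so by Jensen's inequality (S.10) is at least $\Phi\{-r(E\|w\|^2)^{1/2}/\sigma\}$. The worst-case error is at least the Bayes error for every $\lambda$, and (S.11) gives the bound. If $\nu<0$, then the integer $\nu q$ is at most $-1$, so the bound is $1/2$.

(ii) Fix $\delta\in(0,1)$, and take $t=h/\sqrt\nu$ and $\tau_0^2=(1-\delta)\tau^2$. The prior probability that $t^2+\|\beta\|^2\le\tau^2$ tends to one. Since $p'/n\to\infty$, (F1) gives $HH^{\mathsf T}\ge(1-\delta)p'I$ with probability tending to one. Neither probability depends on $\lambda$.

On the second event, $V\ge\{\sigma^2+(1-\delta)^2\tau^2\}I$. Arguing as in (i), the minimax error is at least

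$$\Phi\left(-h/\sqrt{\sigma^2+(1-\delta)^2\tau^2}\right)-o(1).$$

Letting $\delta\to0$ gives the lower bound. Conversely, $\nu v\le\sigma^2+\tau^2+h^2/n$ throughout the class. By Theorem 3.2, the sign of $\hat\theta$ has worst-case error at most $\Phi(-h/\sqrt{\sigma^2+\tau^2})+o(1)$. ∎

**Proof of Corollary 3.2.** For the upper bound, use $\hat\theta$ when $\nu\ge1$. Otherwise use the estimator zero, whose standardized error is $|\rho|\le1$.

For the lower bound, take $r=(2+\nu_+)^{-1/2}$ in Theorem 3.3(i). An estimator with the wrong sign has error at least $r$. In the worst case over the submodel, this happens with probability at least $\Phi(-1)$. ∎

### S.5 Proofs for Section 4

**Proof of Corollary 4.1.** Given $\tilde B$, the new responses follow model (2) with coefficient $B-\tilde B$. Theorem 3.2 is uniform in the coefficient, so it applies conditionally and hence unconditionally. ∎

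**Proof of Proposition 4.1.** Regard the predictors as matrices, and write $X_i=Z_i\Sigma_2^{1/2}$ with $Z_i$ Gaussian. The moment estimators have the form

$$\hat\Sigma_1=T_0+\delta T_1,\qquad\hat\Sigma_2=\Sigma_2^{1/2}T_2\Sigma_2^{1/2},$$

where the $T_j$ are positive semidefinite and do not depend on $\delta$. Almost surely, $T_0$ has rank $n<p_1$, while $T_0+T_1$ and $T_2$ are invertible. Simultaneous diagonalization shows that $\delta\hat\Sigma_1^{-1}$ converges to a nonzero matrix $R$.

The matrix of standardized estimates $\hat\theta/\kappa$ is $\hat B\Sigma_2^{1/2}$, and

$$\delta\hat B\Sigma_2^{1/2}\longrightarrow R\Big(\frac1n\sum_iY_iZ_i\Big)T_2^{-1}.$$

The columns of the $Z_i$ together span $\mathbb R^{p_1}$, and the $Y_i$ are normal and independent of them. So the limit is almost surely nonzero. Its entries are rational functions of the $Z_i$ and $Y_i$, and hence some fixed entry is almost surely nonzero. ∎
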